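# Estimation of multivariate asymmetric power GARCH models with zero coefficients and no moment condition on the returns

Claude

*Autonomous unpublished manuscript*

**Abstract.** Fitted multivariate volatility models usually contain zero coefficients, and the returns they describe have heavy tails. We study the Gaussian quasi-maximum likelihood estimator of the constant conditional correlation asymmetric power GARCH($p,q$) model when both features are present. The powers are unknown, the pattern of zeros is arbitrary subject to identifiability, and no moment of the returns is assumed. A zero coefficient may then carry infinite information. We prove that such coefficients are estimated faster than $\sqrt n$. The other coordinates converge at rate $\sqrt n$ to the projection of a Gaussian vector on a cone, as if the former were known. A test of linear constraints and an integrated example are also given.

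## 1. Introduction

The GARCH model of Engle (1982) and Bollerslev (1986) was extended to vector series with constant conditional correlations (CCC) by Bollerslev (1990) and Jeantheau (1998). Francq and Zakoïan (2012) added leverage effects. Boubacar Maïnassara, Kadmiri and Saussereau (2018), hereafter BKS, gave each series its own power, which defines the CCC-APGARCH model. Their Theorem 5 states that the quasi-maximum likelihood estimator (QMLE), powers included, is asymptotically normal without moment conditions on the returns.

That theorem requires an interior parameter. Every series must therefore affect every volatility, at every lag and for both signs of the return. The exchange rate estimates of BKS contain many zeros, and the authors note that their theorem does not appear to apply to them.

The available boundary results require a finite information matrix. For univariate GARCH models, Francq and Zakoïan (2007) obtain a projected Gaussian limit under a sixth moment of the returns, or without moments for a restricted class of zero patterns. Francq and Thieu (2019) treat univariate asymmetric power models with covariates. The closest multivariate result is that of Pedersen (2017), for the symmetric CCC model with powers equal to 2 and finite sixth moments. Jiang, Li and Zhu (2020) avoid moments in double autoregressive models, but they replace the QMLE by a weighted estimator. The general theory of Andrews (1999) and of Lee, Bhattacharya and Subba Rao (2026) starts from a quadratic approximation of the criterion. Yet the information matrix may fail to exist on the boundary (Francq and Zakoïan, 2010, Section 8.2).

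We obtain here the limit law of the ordinary QMLE on the boundary, whether the information is finite or not. For powers not exceeding 2, the only moment assumed is the usual fourth moment of the innovations. For larger powers we add a mild condition on the innovations, which Gaussian and Student laws satisfy. To our knowledge the result is new even for univariate ARCH models.

The consistency proof and the bounds for nonzero parameters follow Francq and Zakoïan (2004). The identification of the powers is in the spirit of Hamadeh and Zakoïan (2011), and the final projection argument is that of Andrews (1999). The main new ingredient is Lemma 3. It implies that the sample information has a deterministic order of magnitude, although nothing is known about its tail. Its proof adapts the first-passage argument of Hoffmann-Jørgensen (1974) to the volatility recursion, started further and further in the past.

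Section 2 describes the model and Section 3 states the asymptotic results. Section 4 deals with linear tests, Section 5 gives an example and Section 6 concludes. All proofs are in Appendix A.

## 2. Model and strict stationarity condition

Write $x^+=\max(x,0)$ and $x^-=\max(-x,0)$. Powers, products, quotients, logarithms and inequalities of vectors are understood componentwise.

### 2.1. Model presentation

The $m$-dimensional CCC-APGARCH($p,q$) model is
$$
\varepsilon_t=\sigma_t\eta_t,\qquad g_t:=\sigma_t^{\delta}=\omega_0+\sum_{\ell=1}^q\left\{A_{0\ell}^+(\varepsilon^+_{t-\ell})^{\delta}+A_{0\ell}^-(\varepsilon^-_{t-\ell})^{\delta}\right\}+\sum_{\ell=1}^pB_{0\ell}\,g_{t-\ell}. \tag{2.1}
$$

**A0:** The $\eta_t$ are iid and centred, and their covariance matrix $R_0$ is a correlation matrix.

Our $\eta_t$ is the vector $\tilde\eta_t$ of BKS. The parameter $\nu$ collects $\omega$, the entries of the $A_\ell^\pm$ and $B_\ell$, the vector of powers $\tau$, and the subdiagonal entries of a correlation matrix $R$. Its true value is $\nu_0$, with $\tau_0=\delta$.

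**A1:** The parameter space $\Delta$ is compact and contains $\nu_0$. On $\Delta$, the entries of $\omega$ and $\tau$ are positive, those of $A_\ell^\pm$ and $B_\ell$ are nonnegative, and $R$ is positive definite.

### 2.2. Strict stationarity condition

Let $\mathcal A^\pm(z)=\sum_\ell A_\ell^\pm z^\ell$ and $\mathcal B(z)=I_m-\sum_\ell B_\ell z^\ell$.

**A2:** The top Lyapunov exponent of (2.1), as defined in Section 2.2 of BKS, is negative. Moreover $\det\mathcal B(z)\ne0$ for $|z|\le1$ and $\nu\in\Delta$.

By Theorem 1 and Corollary 2 of BKS, a negative exponent is necessary and sufficient for a nonanticipative strictly stationary solution to exist. This solution is unique and ergodic, and $\mathbb E\|\varepsilon_t\|^s<\infty$ for some $s>0$. It is the process we observe.

Put $\Psi^\pm(z)=\mathcal B(z)^{-1}\mathcal A^\pm(z)=\sum_{\ell\ge1}\Psi_\ell^\pm z^\ell$, and define
$$
g_t(\nu)=\mathcal B(1)^{-1}\omega+\sum_{\ell\ge1}\left\{\Psi_\ell^+(\varepsilon_{t-\ell}^+)^\tau+\Psi_\ell^-(\varepsilon_{t-\ell}^-)^\tau\right\}. \tag{2.2}
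$$
Let $\sigma_t(\nu)=g_t(\nu)^{1/\tau}$ and $H_t(\nu)=\operatorname{diag}(\sigma_t(\nu))\,R\operatorname{diag}(\sigma_t(\nu))$.

### 2.3. Identifiability condition

**A3:** For each $j$, the interior of the support of $\eta_t$ contains a point with $x_j>0$ and a point with $x_j<0$.

**A4:** (i) Among real matrix polynomials of the above form, $(\mathcal A_0^+,\mathcal A_0^-,\mathcal B_0)$ is the only solution of $\mathcal A^\pm=\mathcal B\Psi_0^\pm$. (ii) For each $i$, row $i$ or column $i$ of $\Psi_0^+(1)+\Psi_0^-(1)$ is nonzero.

Assumption A3 is weaker than the positive density near zero required by BKS.

Assumption A4(i) is automatic if $p=0$. It also follows from their condition that $\mathcal A_0^+,\mathcal A_0^-,\mathcal B_0$ are left coprime and that $[A_{0q}^+\ A_{0q}^-\ B_{0p}]$ has rank $m$. Indeed, coprimeness makes $\mathcal B\mathcal B_0^{-1}$ a polynomial, and the rank condition forces its degree to be zero.

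If A4(ii) fails for some $i$, then $\sigma_{i,t}$ is constant and series $i$ enters no equation. In that case $\tau_i$ cannot be identified.

**Proposition 1 (Identifiability).** *Assume A0–A4.*

*(i) If $\nu\in\Delta$ and $H_t(\nu)=H_t(\nu_0)$ a.s., then $\nu=\nu_0$.*

*(ii) If the derivative of $H_t$ at $\nu_0$ in a direction $v$ vanishes a.s., then $v=0$.*

## 3. Estimation when some coefficients vanish

### 3.1. QML estimation

Let $\tilde H_t(\nu)$ be computed from $\varepsilon_1,\dots,\varepsilon_{t-1}$ by the recursion (2.1) with parameter $\nu$, using fixed initial returns and volatilities. Put
$$
l_t(\nu)=\varepsilon_t'H_t(\nu)^{-1}\varepsilon_t+\log\det H_t(\nu),
$$
and define $\tilde l_t$ in the same way from $\tilde H_t$. A QMLE $\hat\nu_n$ is any measurable minimizer over $\Delta$ of $\tilde{\mathcal L}_n=n^{-1}\sum_{t=1}^n\tilde l_t$.

### 3.2. Asymptotic properties

**Theorem 1 (Strong consistency).** *Under A0–A4, $\hat\nu_n\to\nu_0$ almost surely.*

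Write $\nu=(\varphi,\theta)$, where $\theta\in[0,\infty)^d$ lists the entries of the $A_\ell^\pm$ and $B_\ell$ that vanish at $\nu_0$. The estimator does not use this splitting. Let $|\cdot|$ denote the maximum norm.

**A5:** For some $r_0>0$, $\Delta$ contains $\mathcal U=\{|\varphi-\varphi_0|\le r_0,\ \theta\in[0,r_0]^d\}$.

**A6:** $\mathbb E\|\eta_t\|^4<\infty$.

**A7:** If $d\ge1$, at least one of the following holds.

- (a) $\mathbb E|\eta_{i,t}|^{2\delta_i}<\infty$ for all $i$.
- (b) For some $c,C>0$, we have $\mathbb P(\eta_t\in\lambda E)\le C\lambda^{-c}\,\mathbb P(\eta_t\in E)$ for all $\lambda\ge1$ and all Borel sets $E\subset\{\|x\|\ge C\}$.

If all $\delta_i\le2$, A7 follows from A6. For arbitrary powers, Gaussian laws satisfy (a) and multivariate Student laws satisfy (b).

For two coordinates $\nu_a,\nu_b$, let
$$
\mathcal J_t(a,b)=\operatorname{Tr}\left(H_t^{-1}\frac{\partial H_t}{\partial\nu_a}H_t^{-1}\frac{\partial H_t}{\partial\nu_b}\right)(\nu_0).
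$$
We say that $\nu_a$ has *finite information* if $\mathbb E\mathcal J_t(a,a)<\infty$. This holds for every coordinate of $\varphi$ (Lemma 2). Split $\theta=(\theta^F,\theta^\infty)$ according to whether the information is finite or infinite, and put $\nu^F=(\varphi,\theta^F)$. Define
$$
J=\big(\mathbb E\mathcal J_t(a,b)\big)_{\nu_a,\nu_b\text{ in }\nu^F},\qquad I=\operatorname{Var}\frac{\partial l_t(\nu_0)}{\partial\nu^F},\qquad \Lambda=\mathbb R^{\dim\varphi}\times[0,\infty)^{\dim\theta^F},
$$
and write $\|x\|_J^2=x'Jx$.

**Theorem 2 (Asymptotic distribution).** *Assume A0–A7. Then $I$ is finite, $J$ is positive definite, and the following hold.*

*(i) For every coordinate,*
$$
\Big(\sum_{t=1}^n\mathcal J_t(a,a)\Big)^{1/2}(\hat\nu_{n,a}-\nu_{0,a})=O_{\mathbb P}(1).
$$
*In particular, $\sqrt n\,\hat\theta_n^\infty\to0$ in probability.*

*(ii) With $Z\sim\mathcal N(0,J^{-1}IJ^{-1})$,*
$$
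\sqrt n\,(\hat\nu_n^F-\nu_0^F)\xrightarrow{\ \mathcal L\ }\operatorname*{arg\,min}_{\lambda\in\Lambda}\|\lambda-Z\|_J .
$$

*(iii) $n\{\tilde{\mathcal L}_n(\nu_0)-\tilde{\mathcal L}_n(\hat\nu_n)\}=O_{\mathbb P}(1)$.*

The proof is in Subsection A.4.

**Remark 1.** The hypotheses of Theorem 5 of BKS imply A0–A6 with $d=0$. Then A7 is void, $\Lambda$ is the whole space, and (ii) is their theorem.

**Remark 2.** If $\mathbb E|\varepsilon_{i,t}|^{2\delta_i}<\infty$ for all $i$, (2.2) shows that $\theta^\infty$ is empty. For powers equal to 2, the limits of Francq and Zakoïan (2007) and Pedersen (2017) therefore hold under fourth moments. More generally, they hold whenever the information matrix exists.

**Remark 3 (Known powers and constrained models).** One may fix some powers at their true values, fix some entries at zero, or impose $A_\ell^+=A_\ell^-$. Then $\nu$ lists the free coordinates. A4(i) concerns only polynomials obeying the constraints, and A4(ii) only the unknown powers. The statements and proofs are otherwise unchanged. Assumptions A3 and A4 are used only through Proposition 1.

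## 4. Linear tests

Consider the hypothesis $C\varphi_0=c$, where $C$ has full row rank $s_0$. An example is the equality of all powers. Let $\hat\nu_n^{\,0}$ minimize $\tilde{\mathcal L}_n$ over $\{\nu\in\Delta:C\varphi=c\}$, and let $\Lambda_0=\{\lambda\in\Lambda:C\lambda_\varphi=0\}$.

**Corollary 1.** *Under A0–A7 and the null hypothesis,*
$$
n\{\tilde{\mathcal L}_n(\hat\nu_n^{\,0})-\tilde{\mathcal L}_n(\hat\nu_n)\}\xrightarrow{\ \mathcal L\ }\tfrac12\min_{\Lambda_0}\|\lambda-Z\|_J^2-\tfrac12\min_{\Lambda}\|\lambda-Z\|_J^2 .
$$
*If $\eta_t$ is Gaussian and every zero coefficient has infinite information, the limit is $\chi^2_{s_0}$.*

## 5. Illustration

Fit the full bivariate CCC-APGARCH(1,1) model to two independent, strictly stationary Gaussian GARCH(1,1) series with coefficients $\alpha_i,\beta_i>0$. The six spillover coefficients are then zero.

For a spillover $\theta_j$ from series 2 to series 1,
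$$
\frac{\partial\log g_{1,t}}{\partial\theta_j}=\frac1{g_{1,t}}\sum_{\ell\ge0}\beta_1^\ell\, y_{t-1-\ell},
$$
where $y_t$ is $(\varepsilon_{2,t}^+)^2$, $(\varepsilon_{2,t}^-)^2$ or $g_{2,t}$. Let $\kappa>0$ solve $\mathbb E(\alpha_2\eta_{2,t}^2+\beta_2)^\kappa=1$. By independence, the information is finite exactly when $\mathbb E\varepsilon_{2,t}^4<\infty$, that is, when $\kappa>2$. Hence $\hat\theta_{n,j}=o_{\mathbb P}(n^{-1/2})$ for $\kappa\le2$.

Moreover, $n^{-1/\kappa}\max_{1\le t<n}y_t$ has a Fréchet limit (Mikosch and Stărică, 2000). The time of this maximum is independent of the first series. Theorem 2(i) therefore gives
$$
\hat\theta_{n,j}=O_{\mathbb P}(n^{-1/\kappa})\qquad\text{for }\kappa<2.
$$

If both series are integrated ($\alpha_i+\beta_i=1$), the six spillover estimators are $O_{\mathbb P}(1/n)$. The other estimators, powers included, are then asymptotically normal with the same variance as in the diagonal model.

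## 6. Conclusion

The QMLE of the CCC-APGARCH model has a limit law on the boundary without any moment condition on the returns. Zero coefficients with infinite information have no effect on the limit of the other coordinates. Two questions remain open. We do not identify the law of $\hat\theta_n^\infty$ at its own rate, and on the boundary we do not treat powers above 2 when A7 fails.

## Appendix A. Proofs of the main results

### A.1. Preliminaries

The constants $c,C>0$ and $\rho\in(0,1)$ may change from line to line, and $r_0$ and $s$ may be decreased. The norm $\|\cdot\|$ is Euclidean. For a set of times $U$, put $\|v\|_U^2=\sum_{t\in U}\|v_t\|^2$. Let $[n]=\{1,\dots,n\}$ and $\mathcal F_t=\sigma(\eta_u,u\le t)$.

The symbol $Q_t\ge1$ denotes a fixed function of $(\eta_{t-1},\eta_{t-2},\dots)$ with a finite moment of some positive order. It too may change from line to line.

We have $\|\Psi_\ell^\pm\|\le C\rho^\ell$ on $\Delta$ and on a complex neighbourhood of $\nu_0$. On that neighbourhood $g_t(\nu)$ is holomorphic and bounded by $Q_t$, and so are its first two derivatives. On $\Delta$ we have $g_t(\nu)\ge c$.

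Let $\Xi_t(\nu)=(\log\sigma_t-\log\sigma_t(\nu),\,R-R_0)$. For $\Xi=(x,R-R_0)$, define
$$
\mathcal P(\Xi)=\operatorname{diag}(e^x)R^{-1}\operatorname{diag}(e^x)-R_0^{-1},\qquad
\mathcal K(\Xi)=\operatorname{Tr}(\mathcal P(\Xi)R_0)-2\sum_ix_i+\log\frac{\det R}{\det R_0}.
$$
With $\xi_t=\eta_t\eta_t'-R_0$,
$$
L_n(\nu):=\sum_{t=1}^n\{l_t(\nu)-l_t(\nu_0)\}=\underbrace{\sum_{t=1}^n\mathcal K(\Xi_t(\nu))}_{K_n(\nu)}+\underbrace{\sum_{t=1}^n\operatorname{Tr}\{\mathcal P(\Xi_t(\nu))\xi_t\}}_{M_n(\nu)} .
$$

For real $\Xi$, we have $\mathcal K=\sum_i(\mu_i-1-\log\mu_i)$, where the $\mu_i$ are the eigenvalues of $I_m+\mathcal PR_0$. The map $\Xi\mapsto\mathcal P(\Xi)+R_0^{-1}$ is a diffeomorphism onto the positive definite matrices. Hence $\mathcal K'(0)=0$, the Hessian $\mathcal K''(0)$ is positive definite, and
$$
\mathcal K(\Xi)\ge c\min(\|\Xi\|,1)^2,\qquad \mathcal J_t(a,b)=\partial_a\Xi_t(\nu_0)'\,\mathcal K''(0)\,\partial_b\Xi_t(\nu_0). \tag{A.1}
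$$

**Lemma 1.** *Assume A6. Let $\mathcal D$ be a closed complex polydisc and $\mathcal D'$ the concentric polydisc with half its radii. Let the matrix function $\Phi_t(\cdot)$ and $w_t\in[0,\infty]$ be $\mathcal F_{t-1}$-measurable. Suppose that, when $w_t<\infty$, $\Phi_t$ is holomorphic near $\mathcal D$ and $\sup_{\mathcal D}\|\Phi_t\|\le w_t$. Then*
$$
\mathbb P\Big(\sum_{t=1}^nw_t^2\le v,\ \ \sup_{\mathcal D'}\Big|\sum_{t=1}^n\operatorname{Tr}(\Phi_t\xi_t)\Big|\ge x\Big)\le \frac{Cv}{x^2},
$$
*where $C$ depends only on the dimension and on the law of $\eta_t$.*

*Proof.* Multiply the $t$-th term by the predictable indicator of $\{\sum_{u=1}^tw_u^2\le v\}$. At each point of $\mathcal D$ the resulting martingale has second moment at most $Cv$. By Cauchy's formula, its supremum over $\mathcal D'$ is at most a constant times its mean modulus on the distinguished boundary of $\mathcal D$. Apply Jensen's and Markov's inequalities. ∎

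### A.2. Proof of Proposition 1

Fix $i,j$, a lag $\ell$ and a sign, and condition on $\mathcal F_{t-\ell-1}$. The map $(\eta_{t-\ell},\dots,\eta_{t-1})\mapsto(\varepsilon_{t-\ell},\dots,\varepsilon_{t-1})$ is a sign-preserving homeomorphism. By A3, the conditional support of these returns contains an open subset of an open orthant on which $\pm\varepsilon_{j,t-\ell}>0$.

The identities assumed in (i) and (ii) are real analytic on this orthant, so they hold on all of it. Set $\pm\varepsilon_{j,t-\ell}=x$ and let the other variables tend to zero.

(i) Write $\psi=\Psi_\ell^\pm(i,j)$. We obtain, for some $c,c_0>0$,
$$
(c+\psi x^{\tau_j})^{1/\tau_i}=(c_0+\psi_0x^{\delta_j})^{1/\delta_i}\qquad\text{for all }x>0 .
$$
If $\psi_0>0$, then $\psi>0$. Letting $x\to0$ gives $\tau_j=\delta_j$, and letting $x\to\infty$ then gives $\tau_i=\delta_i$. Thus $\tau=\delta$ by A4(ii).

The identity now gives $\psi=\psi_0$ for all indices. By A4(i) the polynomials coincide, and (2.2) gives $\omega=\omega_0$. Clearly $R=R_0$.

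(ii) Denote the directional derivative by a dot. We have $\dot R=0$ and $\dot g_{i,t}=(\dot\tau_i/\delta_i)\,g_{i,t}\log g_{i,t}$. With $y=x^{\delta_j}$, this yields
$$
\dot c+\dot\psi y+\frac{\dot\tau_j\psi_0}{\delta_j}\,y\log y=\frac{\dot\tau_i}{\delta_i}(c_0+\psi_0y)\log(c_0+\psi_0y),\qquad y>0 .
$$
The right side is smooth at $0$, so $\dot\tau_j\psi_0=0$. The left side is then affine, so $\dot\tau_i\psi_0=0$. By A4(ii), $\dot\tau=0$, and therefore $\dot\Psi^\pm=0$.

This means that $\mathcal A_0^\pm+\dot{\mathcal A}^\pm=(\mathcal B_0+\dot{\mathcal B})\Psi_0^\pm$. By A4(i), $\dot{\mathcal A}^\pm=\dot{\mathcal B}=0$, and (2.2) gives $\dot\omega=0$. ∎

### A.3. Proof of Theorem 1

The initial values change $g_t(\nu)$ by at most $K\rho^t$, uniformly on $\Delta$, where $K$ is a.s. finite. Since volatilities are bounded below,
$$
\sum_{t\ge1}\sup_\Delta|\tilde l_t-l_t|\le CK\sum_{t\ge1}\rho^t(1+\|\varepsilon_t\|^2)<\infty\quad\text{a.s.} \tag{A.2}
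$$

The function $l_t$ is continuous and bounded below by a constant, and $l_t(\nu_0)$ is integrable. For $\nu\ne\nu_0$, Proposition 1 gives
$$
\mathbb El_t(\nu)-\mathbb El_t(\nu_0)=\mathbb E\mathcal K(\Xi_t(\nu))\in(0,\infty].
$$
By monotone convergence, $\nu$ has a neighbourhood $V$ with $\mathbb E\inf_Vl_t>\mathbb El_t(\nu_0)$. Finitely many such sets cover the complement in $\Delta$ of any open neighbourhood of $\nu_0$. The ergodic theorem and (A.2) show that $\hat\nu_n$ eventually avoids each of them. ∎

By (A.2), the functions $\sum_{t=1}^n(\tilde l_t-l_t)$ are a.s. equicontinuous. Hence, for every consistent sequence $\nu_n$,
$$
n\{\tilde{\mathcal L}_n(\nu_n)-\tilde{\mathcal L}_n(\nu_0)\}=L_n(\nu_n)+o_{\mathbb P}(1). \tag{A.3}
$$
In particular $L_n(\hat\nu_n)\le o_{\mathbb P}(1)$.

### A.4. Proof of Theorem 2

The proof has six steps:

1. perturbation of the nonzero parameters;
2. a polynomial rate;
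3. a tail inequality;
4. the order of the sample information;
5. the rates of convergence;
6. the local expansion.

Steps 3 and 4 are void if $d=0$. Throughout, put
$$
G_t(\nu)=\frac{g_t(\nu)}{g_t},\qquad f_t(\theta)=G_t(\varphi_0,\theta)-\mathbf 1,\qquad X_{j,t}=\frac{\partial f_t(0)}{\partial\theta_j}.
$$
The function $f_t$ is a power series in $\theta$ with nonnegative coefficients and no constant term. By (A.1), the variable $\mathcal J_t(a,a)$ corresponding to $\theta_j$ lies between $c\|X_{j,t}\|^2$ and $C\|X_{j,t}\|^2$. Also,
$$
\log\sigma_t-\log\sigma_t(\nu)=(1/\delta-1/\tau)\log g_t-(1/\tau)\log G_t(\nu). \tag{A.4}
$$
For complex $\nu$ with $\operatorname{Re}G_t(\nu)>0$, we define $\Xi_t$ by (A.4), using the principal logarithm.

#### A.4.1. Perturbation of the nonzero parameters

**Lemma 2.** *(i) For every $a\ge1$ there are $r_0>0$ and a stationary ergodic sequence $V_t\ge1+\|\log g_t\|$ in $L^a$ such that, for $|\varphi-\varphi_0|\le r_0$,*
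$$
\|G_t(\varphi,0)-\mathbf 1\|\le V_t|\varphi-\varphi_0|\quad(\varphi\text{ complex}),\qquad 1/G_{i,t}(\varphi,0)\le V_t\quad(\varphi\text{ real}).
$$

*(ii) Let $\gamma>0$. With probability tending to one,*
$$
|G_{i,t}(\varphi,\theta)-G_{i,t}(\varphi,0)-f_{i,t}(\theta)|\le n^{-\gamma/2}f_{i,t}(\theta^+)+1/n
$$
*for all $i$, all $t\in[n]$, all $\theta^+\in[0,r_0]^d$, and all complex $(\varphi,\theta)$ with $|\varphi-\varphi_0|\le4n^{-\gamma}$ and $|\theta_j|\le\theta_j^+$ for every $j$.*

*Proof.* Expand $\mathcal B^{-1}$ in a Neumann series. Then $g_{i,t}(\nu)$ is a sum of monomials $\mathfrak m$. A monomial of total lag $\ell$ is a product of at most $\ell+1$ coefficients and at most one factor $(\varepsilon^\pm_{j,t-\ell})^{\tau_j}$. The coefficient products of lag $\ell$ have total modulus at most $C\rho^\ell$.

For a nonzero monomial put $z_{\mathfrak m}=\ell+1+\big|\log|\varepsilon_{j,t-\ell}|\big|$, omitting the logarithm if there is no return factor. Then
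$$
\mathfrak m(\varphi,\theta)=\mathfrak m(\varphi_0,\theta)\,e^{y},\qquad |y|\le C|\varphi-\varphi_0|\,z_{\mathfrak m}.
$$

(i) The weights $\mathfrak m(\nu_0)/g_{i,t}$ sum to one. Let
$$
S=\sum_{\mathfrak m}\frac{\mathfrak m(\nu_0)}{g_{i,t}}\,e^{2Cr_0z_{\mathfrak m}}.
$$
Then $|G_{i,t}(\varphi,0)-1|\le S|\varphi-\varphi_0|/r_0$. For real $\varphi$, Jensen's inequality gives $1/G_{i,t}(\varphi,0)\le S$.

Group the monomials by lag and return factor. The weight of a group is at most $1$. It is also at most $C\rho^\ell|\varepsilon_{j,t-\ell}|^{\delta_j}$, or $C\rho^\ell$ if there is no return factor. It is therefore at most the $s'$-th power of the latter bound, for any $s'\in(0,1)$. Taking $r_0$ small in terms of $s'$, we get
$$
S\le C\sum_{\ell\ge1}\rho^{s'\ell/2}(1+\|\varepsilon_{t-\ell}\|)^{2s'|\delta|}.
$$
This is in $L^a$ for small $s'$. Finally, $\log g_t$ has all moments.

(ii) Only monomials containing a factor $\theta_j$ contribute. If $z_{\mathfrak m}\le\log^2n$, then $|e^y-1|\le n^{-\gamma/2}$ for large $n$.

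With probability tending to one, $\|\varepsilon_u\|\le(n+|u|)^C$ for all $u\le n$. On this event, every remaining monomial has either $\ell+1>\frac12\log^2n$ or $|\varepsilon_{j,t-\ell}|<\exp(-\frac12\log^2n)$. Their total modulus, at $\varphi$ and at $\varphi_0$, is at most $C\exp(-c\log^2n)$. ∎

By (A.1), (A.4) and part (i), the coordinates of $\varphi$ have finite information. Proposition 1(ii) shows that $J$ is positive definite, and A6 shows that $I$ is finite.

#### A.4.2. A polynomial rate

Let $Q_t$ bound the first two derivatives of $\Xi_t$ on $\mathcal U$. By Proposition 1(ii), the matrix $\mathbb E[\partial\Xi_t(\nu_0)'\partial\Xi_t(\nu_0)\mathbf 1_{Q_t\le A}]$ is positive definite for large $A$. Keep only the terms of $K_n$ with $Q_t\le A$, and use (A.1), Taylor's formula and the ergodic theorem. Almost surely, for large $n$,
$$
K_n(\nu)\ge cn|\nu-\nu_0|^2 \tag{A.5}
$$
on a fixed neighbourhood of $\nu_0$ in $\mathcal U$.

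On $\mathcal U$ we have $G_t(\varphi,\theta)\ge G_t(\varphi,0)$. By (A.4) and Lemma 2(i), $\bar P_t=\sup_{\mathcal U}\|\mathcal P(\Xi_t)\|$ is in $L^2$ for small $r_0$. For $\nu,\nu'\in\mathcal U$,
$$
\|\mathcal P(\Xi_t(\nu))-\mathcal P(\Xi_t(\nu'))\|\le\min(2\bar P_t,Q_t|\nu-\nu'|)\le(2\bar P_t)^{1-c}Q_t^c\,|\nu-\nu'|^c .
$$
The last coefficient is integrable for small $c$. A grid of mesh $h$ therefore gives
$$
\mathbb E\sup_{\mathcal U}|M_n|\le C\big(h^{-\dim\nu}\sqrt n+nh^c\big).
$$

Take $h=n^{-1/(4\dim\nu)}$ and use (A.5). For some $\gamma\in(0,1/2)$, with probability tending to one,
$$
\hat\nu_n\in\mathcal N_n:=\{\nu\in\mathcal U:|\nu-\nu_0|\le n^{-\gamma}\}.
$$

Fix this $\gamma$, and take $V_t$ in Lemma 2 with $a>2/\gamma$. Let $\Omega_n$ be the event on which (A.5) and Lemma 2(ii) hold, $\max_{t\in[n]}V_t\le n^{\gamma/2}$ and $\|V\|_{[n]}^2\le Cn$. Then $\mathbb P(\Omega_n)\to1$.

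On $\Omega_n$, for $\nu\in\mathcal N_n$ and large $n$, Lemma 2 gives
$$
G_{i,t}(\nu)\ge1+\tfrac12f_{i,t}(\theta)-V_t|\varphi-\varphi_0|-1/n .
$$
By (A.4), it follows that
$$
\min(\|f_t(\theta)\|,1)\le C\big\{\min(\|\Xi_t(\nu)\|,1)+V_t|\varphi-\varphi_0|+1/n\big\}.
$$
Together with (A.1) and (A.5), this proves
$$
K_n(\nu)+1\ge c\Big\{n|\nu-\nu_0|^2+\sum_{t=1}^n\min(\|f_t(\theta)\|,1)^2\Big\},\qquad\nu\in\mathcal N_n. \tag{A.6}
$$

#### A.4.3. A tail inequality

Pad with zero matrices so that $p=q$. For $e\in[0,1]^d$, let $A_\ell^\pm[e]$ and $B_\ell[e]$ have entry $e_j$ at the position of $\theta_j$, and zeros elsewhere. For $\theta\in[0,r_0]^d$, let $N_t=N_t(e,\theta)$ be the stationary solution of the stable linear recursion
$$
N_t=\mathbf 1+\sum_{\ell=1}^p\Big\{\sum_\pm A_\ell^\pm[e](\varepsilon_{t-\ell}^\pm)^\delta+B_\ell[e]g_{t-\ell}+(B_{0\ell}+B_\ell[\theta])N_{t-\ell}\Big\}.
$$
Differentiating and subtracting the recursions for $g_t(\varphi_0,\theta)$ gives, for the $j$-th unit vector $e^j$ and for $\theta\neq0$,
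$$
\bar X_{j,t}:=\frac{N_t(e^j,0)}{g_t}=X_{j,t}+O(1),\qquad |\theta|\,\frac{N_t(\theta/|\theta|,\theta)}{g_t}=f_t(\theta)+O(|\theta|). \tag{A.7}
$$
Both remainders are nonnegative, and their bounds are deterministic.

**Lemma 3.** *There are $p_0\in(0,1/4)$ and $c,C>0$ with the following property. Let $(e,\theta)$ be as above, let $U$ be a finite interval of times, let $a>0$, and put $Y=\|N/g\|_U/a$. If $\mathbb E\min(Y,1)^2\le p_0$, then*
$$
\mathbb P(Y>M)\le CM^{-c}\qquad\text{for all }M\ge1 .
$$

*Proof.* **State representation.** The vector $y_t=(g_t,N_t)$ satisfies
$$
y_t=y_*+\sum_{\ell=1}^p\Gamma_\ell(\eta_{t-\ell})y_{t-\ell},\qquad y_*=(\omega_0,\mathbf 1).
$$
The entries of $\Gamma_\ell(x)$ are nonnegative combinations of $1$ and the $(x_i^\pm)^{\delta_i}$, with coefficients bounded uniformly in $(e,\theta)$. Set $Z_t^{p+1}=0$ and
$$
Z_t^\ell=y_*/p+\Gamma_\ell(\eta_{t-1})y_{t-1}+Z_{t-1}^{\ell+1},\qquad \ell=p,\dots,1 .
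$$
Then $Z_t^1=y_t$. The stacked vector satisfies $Z_t=b+\mathsf C(\eta_{t-1})Z_{t-1}$, where $\mathsf C\ge0$ and all entries of $b$ are positive. Moreover $\mathsf C(x)b\le\zeta(x)b$, with $\zeta(x)=C(1+\sum_i|x_i|^{\delta_i})$.

Put $\Pi_{t,u}=\mathsf C(\eta_{t-1})\cdots\mathsf C(\eta_u)$, with $\Pi_{t,t}$ the identity. The recursion started at time $u$ is
$$
Z_t^{(u)}=\sum_{v=u}^t\Pi_{t,v}b,\qquad t\ge u .
$$
It is measurable with respect to $\mathcal G_u=\sigma(\eta_v,v\ge u)$. As $u\to-\infty$, it increases to a nonanticipative stationary solution, which equals $Z_t$ by uniqueness.

Let $D_u\ge1$ be the largest entry of $Z_u/b$. It is independent of $\mathcal G_u$, and $\mathbb ED_u^s\le C$ uniformly in $(e,\theta)$. Since $Z_t=\sum_{v=u+1}^t\Pi_{t,v}b+\Pi_{t,u}Z_u$,
$$
Z_t^{(u)}\le Z_t\le D_uZ_t^{(u)},\qquad t\ge u. \tag{A.8}
$$
Choose $d_0\ge1$ with $\mathbb P(D_u\le d_0)\ge1/2$ for all $(e,\theta)$, and set $p_0=1/(8d_0^2)$.

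**First passage backwards in time.** Let $\mathsf g(z)$ and $\mathsf N(z)$ be the two parts of the first block of a state $z$. Define
$$
Y_u=\frac1a\left\|\frac{\mathsf N(Z_t^{(u)})}{\mathsf g(Z_t^{(u)})}\right\|_{\{t\in U:\,t\ge u\}},\qquad
w_u=\frac1a\left\|\frac{\mathsf N(\Pi_{t,u}b)}{\mathsf g(Z_t^{(u)})}\right\|_{\{t\in U:\,t\ge u\}}\le Y_u .
$$
Define $\tilde Y_u\le Y_u$ like $Y_u$, but with $t>u$. Let $Y_u'=\|N/g\|_{\{t\in U:\,t\le u\}}/a$. This last variable is at most $Y$ and is independent of $\mathcal G_u$. By (A.8) and the bound on $\mathsf C(x)b$,
$$
Y_u/D_u\le Y\le Y_u'+D_u\tilde Y_u,\qquad \tilde Y_u\le Y_{u+1}+\zeta(\eta_u)\,w_{u+1}. \tag{A.9}
$$

Let $u^*$ be the largest $u$ with $Y_u>1$, so that $\{u^*=u\}\in\mathcal G_u$. If there is no such $u$, put $u^*=-\infty$; in that case $Y\le1$. The first inequality in (A.9) and independence give
$$
\tfrac12\,\mathbb P(u^*>-\infty)\le\mathbb P(Y>1/d_0)\le d_0^2p_0 .
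$$
Thus $\mathbb P(u^*>-\infty)\le1/2$.

**Overshoot.** We claim that, for $M\ge2$,
$$
\mathbb P(u^*>-\infty,\ \tilde Y_{u^*}>M)\le CM^{-c}. \tag{A.10}
$$

Suppose A7(a) holds. On the event in (A.10) we have $\zeta(\eta_{u^*})w_{u^*+1}>M/2$. Both $\{u^*\le u\}$ and $w_{u+1}$ are $\mathcal G_{u+1}$-measurable, hence independent of $\eta_u$. The probability is therefore at most
$$
4M^{-2}\,\mathbb E\zeta(\eta_0)^2\ \mathbb E\sum_{u>u^*}w_u^2 .
$$
Using the independence of $D_u$ and $\mathcal G_u$, and then (A.8),
$$
\mathbb E\sum_{u>u^*}w_u^2\le2\,\mathbb E\sum_{u>u^*}w_u^2\mathbf 1_{D_u\le d_0}\le\frac{2d_0^2}{a^2}\,\mathbb E\sum_{t\in U}\ \sum_{u^*<u\le t}\left\|\frac{\mathsf N(\Pi_{t,u}b)}{g_t}\right\|^2 .
$$
For nonnegative vectors, a sum of squared norms is at most the squared norm of the sum. The double sum is thus at most $a^2Y_{u^*+1}^2\le a^2$, where $Y_{-\infty}=Y$. This proves (A.10) under A7(a).

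Suppose A7(b) holds. Condition on $\mathcal G_{u+1}$, work on $\{u^*\le u\}$, and view $\tilde Y_u$ as a function of $x=\eta_u$. By (A.9), $\tilde Y_u(x)\le1+\zeta(x)$. For large $M$, the set $E=\{x:\tilde Y_u(x)>M\}$ therefore lies in $\{\|x\|\ge cM^{1/|\delta|}\}$.

For $\lambda\ge1$ we have $\lambda^{-|\delta|}\mathsf C(x)\le\mathsf C(x/\lambda)\le\mathsf C(x)$, so $\tilde Y_u(x/\lambda)\ge\lambda^{-|\delta|}\tilde Y_u(x)$. Take $\lambda=M^{1/(2|\delta|)}$. For large $M$, A7(b) applies to $E/\lambda$, and $\eta_u\in E/\lambda$ forces $u^*=u$. Hence
$$
\mathbb P(\eta_u\in E\mid\mathcal G_{u+1})\le CM^{-c}\,\mathbb P(u^*=u\mid\mathcal G_{u+1}).
$$
Summing over $u$ proves (A.10) under A7(b).

**Iteration.** Decompose according to the value of $u^*$. By (A.9), (A.10) and independence, for $y\ge0$ and $M\ge2$,
$$
\mathbb P(Y>y+M^2)\le\tfrac12\{\mathbb P(Y>y)+\mathbb P(D_0>M)\}+CM^{-c}.
$$
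Iterating $\lfloor M\rfloor$ times gives $\mathbb P(Y>M^3)\le2^{-\lfloor M\rfloor}+CM^{-c}$, which proves the lemma. ∎

#### A.4.4. Order of the sample information

Define $a_j(L)>0$ by
$$
\mathbb E\min\big(\|\bar X_j\|_{[L]}/a_j(L),\,1\big)^2=p_0 .
$$
It is nondecreasing in $L$. Write $a_{jn}=a_j(n)$ and $\theta_j^{(k)}=\min(k/a_{jn},\,n^{-\gamma})$.

**Lemma 4.** *(i) We have $c\sqrt n\le a_{jn}\le Cn^C$ and $\|\bar X_j\|_{[n]}=O_{\mathbb P}(a_{jn})$. The ratio $a_{jn}/\sqrt n$ is bounded if $\theta_j$ has finite information, and tends to infinity otherwise.*

*(ii) There are $c_1\in(0,1]$, $C_1$ and $k_0$ such that, for large $n$ and $k_0\le k\le2\max(\sqrt n,a_{1n},\dots,a_{dn})$, the following event $\Omega_{n,k}$ has probability at least $1-Ck^{-c}$:*
$$
\sum_{t=1}^n\min\big(k\|\bar X_{j,t}\|/a_{jn},1\big)^2\ge k^{c_1}\ \text{ for all }j,\qquad \|f(4\theta^{(k)})\|_{[n]}\le k^{C_1}. \tag{A.11}
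$$

*Proof.* (i) Lemma 3 gives the $O_{\mathbb P}$ statement. Combined with a union bound over $N$ windows of length $L$, it also gives
$$
a_j(NL)\le CN^Ca_j(L). \tag{A.12}
$$

Consider $N$ consecutive windows $U$ of length $L$. By the definition of $a_j(L)$,
$$
\mathbb P\big(\|\bar X_j\|_U>(p_0/2)^{1/2}a_j(L)\big)\ge p_0/2 .
$$
Restart the recursion at the first time $u$ of each window. The resulting norms are iid, and by (A.8) each is within a factor $D_u$ of $\|\bar X_j\|_U$. So, for a constant $c_2>0$, each exceeds $c_2a_j(L)$ with probability at least $p_0/4$.

By Chebyshev's inequality, at least $p_0N/8$ of them do so, except with probability $C/N$. By Markov's inequality, at most $p_0N/16$ windows have $D_u>x$, except with probability $Cx^{-s}$. Hence, with probability at least $1-C/N-Cx^{-s}$,
$$
\text{at least }p_0N/16\text{ windows satisfy }\|\bar X_j\|_U\ge c_2a_j(L)/x. \tag{A.13}
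$$

Take for $x$ a large constant. For large $N$, we get $\|\bar X_j\|_{[NL]}\ge c\sqrt N\,a_j(L)$ with probability at least $1/2>p_0$. Using monotonicity for small $N$, we obtain
$$
a_j(NL)\ge c\sqrt N\,a_j(L)\qquad\text{for all }N,L. \tag{A.14}
$$
The bounds on $a_{jn}$ follow from (A.12) and (A.14) with $L=1$. The last assertion follows from the ergodic theorem, since $\|\bar X_j\|_{[n]}^2/n\to\mathbb E\|\bar X_{j,0}\|^2\in(0,\infty]$.

(ii) *First inequality.* Take $x=N=\lfloor k^{c}\rfloor$ and $L=\lfloor n/N\rfloor$ in (A.13). If $c$ is small and $k_0$ is large, then $N\le n$, and (A.12) gives $kc_2a_j(L)/N\ge a_{jn}$. Each window counted in (A.13) then contributes at least $1$ to the sum in (A.11).

*A recursion for $f$.* Subtracting the recursions for $g_t(\varphi_0,\theta)$ and $g_t$ gives
$$
f_t(\theta)=\sum_j\theta_j\{X_{j,t}+(T_jf(\theta))_t\},\qquad (T_jv)_t=\frac1{g_t}\sum_{\ell\ge1}\Phi_{j,\ell}\,(g_{t-\ell}v_{t-\ell}), \tag{A.15}
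$$
where $\sum_\ell\Phi_{j,\ell}z^\ell=\mathcal B_0(z)^{-1}\sum_\ell B_\ell[e^j]z^\ell$. The operator $T_j$ is positive, and $(T_j\mathbf 1)_t\le X_{j,t}$. Also $\|g_uf_u(\theta)\|\le|\theta|Q_u$. So, if $0\le v\le f(\theta)$ and $t\ge1$,
$$
\|(T_jv)_t\|\le\|X_{j,t}\|\max_{1\le u<t}\|v_u\|+|\theta|\rho^tQ_0 . \tag{A.16}
$$

*Second inequality.* Put $\bar\theta=4\theta^{(k)}$. If $k>n^{1/4}$, the claim follows from $\|f_t(\bar\theta)\|\le Q_t$ and a union bound, with $C_1$ large.

Suppose $k\le n^{1/4}$. Fix a small $\epsilon\in(0,1/4)$, and take $N=\lceil Ak^2\rceil$ and $L=\lfloor n/N\rfloor$, where $A$ is a large constant. By (A.14),
$$
\bar\theta_ja_j(L)\le C/\sqrt A,\qquad |\bar\theta|\sqrt L\le C/\sqrt A .
$$
Let $x_t=\sum_j\bar\theta_j\|X_{j,t}\|$. By Lemma 3, $\|x\|_{[L]}\le\epsilon$ with probability at least $1-\epsilon$ if $A$ is large. By (A.15) and (A.16),
$$
\|f_t(\bar\theta)\|\le x_t\Big(1+\max_{1\le u<t}\|f_u(\bar\theta)\|\Big)+C|\bar\theta|^2\rho^tQ_0 .
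$$
Since $|\bar\theta|\le4n^{-\gamma}$, the last term has $\ell^2$ norm at most $\epsilon$ with probability at least $1-\epsilon$, for large $n$. When both bounds hold, induction gives $\|f_t(\bar\theta)\|\le1$ on $[L]$, and then $\|f(\bar\theta)\|_{[L]}\le3\epsilon$.

By (A.7), for $\epsilon$ small and $A$ large, Lemma 3 applies with $(e,\theta)=(\bar\theta/|\bar\theta|,\bar\theta)$ and $a=1/|\bar\theta|$. Thus $\mathbb P(\|f(\bar\theta)\|_{[L]}>M)\le CM^{-c}$. Covering $[n]$ by $2N$ windows of length $L$, we get
$$
\mathbb P\big(\|f(\bar\theta)\|_{[n]}>\sqrt{2N}\,M\big)\le CNM^{-c}.
$$
It remains to take for $M$ a large power of $k$. ∎

#### A.4.5. Rates of convergence

Define
$$
|\nu|_n=\max\big(\sqrt n\,|\varphi-\varphi_0|,\ a_{1n}\theta_1,\dots,a_{dn}\theta_d\big).
$$
We prove that $|\hat\nu_n|_n=O_{\mathbb P}(1)$. Let $k$ be a large power of 2, and let $\mathcal S_k=\{\nu\in\mathcal N_n:k/2<|\nu|_n\le k\}$. If $\mathcal S_k$ is nonempty, then $k$ is in the range of Lemma 4(ii). We work on $\Omega_n\cap\Omega_{n,k}$. When $d=0$, take $c_1=1$ and let $\Omega_{n,k}$ be the whole space.

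Since $f_t(\theta)\ge\theta_jX_{j,t}$, the bounds (A.6), (A.7) and (A.11) give
$$
K_n(\nu)\ge ck^{c_1}\qquad\text{on }\mathcal S_k. \tag{A.17}
$$

**Cells.** Let $C_2=C_1+1$ and $h=(\log k)^{-2}$. Cut $[0,\theta_j^{(k)}]$ into $O(\log^3k)$ intervals $[\vartheta,(1+h)\vartheta]$ and one initial interval of length at most $k^{-C_2}\theta_j^{(k)}$. Cut the range of $\varphi$ into the sets $r/2<|\varphi-\varphi_0|\le r$, with $r=2^i/\sqrt n\le\min(k/\sqrt n,2n^{-\gamma})$ and $i\ge0$, omitting the lower bound when $i=0$.

The products of these pieces are called cells. There are $O((\log k)^{3d+1})$ of them, and they cover $\{\nu\in\mathcal N_n:|\nu|_n\le k\}$.

Fix a cell whose $j$-th interval is $[\theta_j^-,\theta_j^-+b_j]$. Let
$$
\mathcal D=\{|\varphi-\varphi_0|\le2r,\ |\theta_j-\theta_j^-|\le2b_j\text{ for all }j\}
$$
be the associated complex polydisc. The cell lies in $\mathcal D'$. Put $\theta_j^+=\theta_j^-+2b_j$ and $\bar\theta=4\theta^{(k)}$, so that $\theta^+\le\bar\theta/2$.

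**Oscillation on a cell.** Consider a term of the power series $f_{i,t}$. Suppose it contains a coordinate whose interval is the initial one, or that its degree exceeds $C_2\log_2k$. Then its value at $\theta^+$ is at most $k^{-C_2}$ times its value at $\bar\theta$.

Any other term grows from $\theta^-$ to $\theta^+$ by a factor at most $(1+2h)^{C_2\log_2k}\le5/4$. Since the coefficients are nonnegative, on $\mathcal D$ we have
$$
|f_{i,t}(\theta)-f_{i,t}(\theta^-)|\le f_{i,t}(\theta^+)-f_{i,t}(\theta^-)\le\tfrac14f_{i,t}(\theta^-)+k^{-C_2}f_{i,t}(\bar\theta).
$$
For large $k$ and $n$, Lemma 2 now gives, on $\mathcal D$,
$$
|G_{i,t}(\nu)-1-f_{i,t}(\theta^-)|\le\tfrac12f_{i,t}(\theta^-)+e_t,\qquad e_t:=2k^{-C_2}\|f_t(\bar\theta)\|+2rV_t+\tfrac1n\le\tfrac12 . \tag{A.18}
$$

In particular $\operatorname{Re}G_{i,t}\ge1/2$. On this half-plane, $G\mapsto G^{-1/\tau_i}$ is bounded and Lipschitz, uniformly for complex $\tau_i$ near $\delta_i$.

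Let $w_t=\sup_{\mathcal D}\|\mathcal P(\Xi_t)\|$ if $\operatorname{Re}G_t>0$ on $\mathcal D$, and $w_t=\infty$ otherwise. This variable is $\mathcal F_{t-1}$-measurable. By (A.4) and (A.18),
$$
w_t\le C\{\min(\|f_t(\theta^-)\|,1)+e_t\}.
$$
Using (A.11), and then (A.6), we obtain for every $\nu\in\mathcal N_n$ in the cell
$$
\sum_{t=1}^nw_t^2\le C\Big\{\sum_{t=1}^n\min(\|f_t(\theta^-)\|,1)^2+nr^2+1\Big\}\le C\{K_n(\nu)+1\}. \tag{A.19}
$$

**Summation.** Suppose $|M_n(\nu)|\ge K_n(\nu)/2$ for some $\nu\in\mathcal S_k$ in the cell. Let $i\ge0$ be the least integer with $\sum_tw_t^2\le2^ik^{c_1}$. By (A.17) and (A.19), $\sup_{\mathcal D'}|M_n|\ge c2^ik^{c_1}$. Lemma 1, summed over $i$, bounds the probability of this by $Ck^{-c_1}$.

Now sum over the cells and over the powers of two $k\ge k_1$, with $k_1$ large. Outside an event of probability
$$
o(1)+C\sum_{k=2^i\ge k_1}(\log k)^{3d+1}k^{-c},
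$$
we have $L_n\ge K_n/2\ge1$ on all these $\mathcal S_k$. The sum tends to zero as $k_1\to\infty$, and $L_n(\hat\nu_n)\le o_{\mathbb P}(1)$. Hence
$$
|\hat\nu_n|_n=O_{\mathbb P}(1). \tag{A.20}
$$

With Lemma 4(i) and the ergodic theorem, this proves part (i) of the theorem.

For fixed $k$, the middle term of (A.19) is bounded by a constant. Lemma 1 then shows that $\sup_{|\nu|_n\le k}|M_n|$ is bounded in probability on $\Omega_n\cap\Omega_{n,k}$. Since $K_n\ge0$ and $k$ is arbitrary, part (iii) follows from (A.3) and (A.20).

#### A.4.6. Local expansion

Let $\nu^\infty=(\varphi_0,0,\theta^\infty)$ and $\lambda=\sqrt n(\nu^F-\nu_0^F)$, and put
$$
S_n=n^{-1/2}\sum_{t=1}^n\frac{\partial l_t(\nu_0)}{\partial\nu^F}.
$$
We show that, uniformly on each set $\{\nu\in\mathcal U:|\nu|_n\le k\}$,
$$
L_n(\nu)=L_n(\nu^\infty)+q_n(\lambda)+o_{\mathbb P}(1),\qquad q_n(\lambda)=\lambda'S_n+\tfrac12\lambda'J\lambda. \tag{A.21}
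$$
The term $L_n(\nu^\infty)$ is not expanded.

These sets increase with $k$, and $\mathbb P(\Omega_{n,k})\ge1-Ck^{-c}$. It therefore suffices to work on $\Omega_n\cap\Omega_{n,k}$ for a fixed large power of two $k$. Constants may now depend on $k$.

Let $\nu$ range over the finitely many polydiscs $\mathcal D$ of level $k$. Then $\nu^\infty$ also lies in one of them. By (A.11) and (A.18), $\Xi_t(\nu)$ and $\Xi_t(\nu^\infty)$ stay in a fixed compact convex set on which $\mathcal P$ and $\mathcal K$ are holomorphic.

Call an array $r_t(\nu)$ *negligible* if $\sum_{t=1}^n\sup_\nu\|r_t(\nu)\|^2=o_{\mathbb P}(1)$. Let $W_t=V_t+\sum_j\|X_{j,t}\|$, where the sum runs over the coordinates of $\theta^F$. Since $W_t\in L^2$, we have $\max_{t\in[n]}W_t=o_{\mathbb P}(\sqrt n)$. By dominated convergence,
$$
n^{-1/2}W_t\min(1,Q_t/\sqrt n)\ \text{ is negligible.} \tag{A.22}
$$

**Effect of $\theta^F$.** Put $f_t^F=f_t(\bar\theta)-f_t(0,\bar\theta^\infty)$. It dominates the modulus of each component of $f_t(\theta)-f_t(0,\theta^\infty)$. Let $x_t=\sum_j\bar\theta_j\|X_{j,t}\|$, where the sum now runs over the coordinates of $\theta^\infty$. By Lemma 4(i), $\|x\|_{[n]}=O_{\mathbb P}(1)$.

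Subtracting two instances of (A.15), and using (A.11) and (A.16), we get
$$
\|f_t^F\|\le C\Big(\frac{W_t}{\sqrt n}+\frac{Q_0}n\Big)+x_t\max_{1\le u<t}\|f_u^F\| .
$$
Let $\beta_n=o_{\mathbb P}(1)$ be the maximum over $t\in[n]$ of the first term. Put $m_t=\max(2\beta_n,\max_{1\le u\le t}\|f_u^F\|)$. Then
$$
m_t\le\max(1,\tfrac12+x_t)\,m_{t-1}\le e^{x_t^2}m_{t-1},
$$
so $m_n=o_{\mathbb P}(1)$. Hence $\|f_t^F\|$ is at most $CW_t/\sqrt n$ plus a negligible term. By Lemma 2 and (A.4), the same is true of $\|\Xi_t(\nu)-\Xi_t(\nu^\infty)\|$.

**Linearization.** Write
$$
\Xi_t(\nu)=\Xi_t(\nu^\infty)+z_t+r_t,\qquad z_t=n^{-1/2}\,\frac{\partial\Xi_t(\nu_0)}{\partial\nu^{F\prime}}\,\lambda .
$$
Since $\|z_t\|\le CW_t/\sqrt n$, the remainder $r_t$ is also bounded by $CW_t/\sqrt n$ plus a negligible term. On the other hand $|\nu-\nu_0|\le C/\sqrt n$. For a suitable $Q_t$, Taylor's formula thus gives $\|r_t\|\le Q_t/n$ whenever $Q_t\le\sqrt n$. By (A.22), $r_t$ is negligible.

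Let $\alpha_t=\|f_t(0,\bar\theta^\infty)\|$. Then
$$
\|\Xi_t(\nu^\infty)\|\le C\alpha_t,\qquad \|\alpha\|_{[n]}\le C,\qquad \alpha_t\le|\bar\theta^\infty|\,Q_t,
$$
and $\sqrt n\,|\bar\theta^\infty|\to0$ by Lemma 4(i). For every $A>0$,
$$
\frac1{\sqrt n}\sum_{t=1}^nW_t\alpha_t\le A\sqrt n\,|\bar\theta^\infty|+C\Big(\frac1n\sum_{t=1}^nW_t^2\mathbf 1_{W_tQ_t>A}\Big)^{1/2}.
$$
Letting $n\to\infty$ and then $A\to\infty$ shows that the two groups of coordinates are asymptotically orthogonal:
$$
\sum_{t=1}^n\alpha_t\sup_\nu\|z_t\|=o_{\mathbb P}(1). \tag{A.23}
$$

**Expansion of $K_n$.** Since $\mathcal K'(0)=0$, the quantity
$$
\mathcal K(\Xi_t(\nu))-\mathcal K(\Xi_t(\nu^\infty))-\tfrac12z_t'\mathcal K''(0)z_t
$$
has modulus at most
$$
C\big\{\|r_t\|(\alpha_t+\|z_t\|+\|r_t\|)+\alpha_t\|z_t\|+\|z_t\|^3\big\}.
$$
By (A.23) and the Cauchy–Schwarz inequality, the sum of these bounds is $o_{\mathbb P}(1)$ uniformly. The ergodic theorem then gives $K_n(\nu)-K_n(\nu^\infty)=\frac12\lambda'J\lambda+o_{\mathbb P}(1)$.

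**Expansion of $M_n$.** The holomorphic function
$$
\mathcal P(\Xi_t(\nu))-\mathcal P(\Xi_t(\nu^\infty))-\mathcal P'(0)z_t
$$
has norm at most $C\{\|r_t\|+\|z_t\|\min(1,\alpha_t+\|z_t\|)\}$. It is negligible by (A.22). Lemma 1, applied to each cell, gives $M_n(\nu)-M_n(\nu^\infty)=\lambda'S_n+o_{\mathbb P}(1)$ uniformly. This proves (A.21).

**Conclusion.** The central limit theorem for stationary ergodic square-integrable martingale differences (Billingsley, 1961) gives $S_n\xrightarrow{\mathcal L}\mathcal N(0,I)$. The minimizer $\lambda_n^*$ of $q_n$ on $\Lambda$ is the $J$-projection of $-J^{-1}S_n$ on $\Lambda$. It therefore converges in law to the limit in (ii).

Let $\hat\lambda_n=\sqrt n(\hat\nu_n^F-\nu_0^F)$. By A5, the point $(\nu_0^F+\lambda_n^*/\sqrt n,\ \hat\theta_n^\infty)$ belongs to $\Delta$ with probability tending to one. Compare the criterion at this point with its value at $\hat\nu_n$, using (A.3), (A.20) and (A.21). The term $L_n(\nu^\infty)$ cancels, and by the convexity of $\Lambda$,
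$$
\tfrac12\|\hat\lambda_n-\lambda_n^*\|_J^2\le q_n(\hat\lambda_n)-q_n(\lambda_n^*)\le o_{\mathbb P}(1).
$$
This proves (ii). ∎

### A.5. Proof of Corollary 1

Theorem 1 applies to the constrained parameter space. So $\hat\nu_n^{\,0}$ is consistent, and $L_n(\hat\nu_n^{\,0})\le o_{\mathbb P}(1)$. These are the only properties of the estimator used to prove (A.20). Hence $|\hat\nu_n^{\,0}|_n=O_{\mathbb P}(1)$.

Up to $o_{\mathbb P}(1)$, the right side of (A.21) is a function of $\theta^\infty$ plus a function of $\lambda$. It is minimized over a product set, and the constraint does not involve $\theta^\infty$. The minimum over $\theta^\infty$ therefore cancels, and the statistic equals
$$
\min_{\Lambda_0}q_n-\min_\Lambda q_n+o_{\mathbb P}(1).
$$
The continuous mapping theorem gives the limit. In the last case of the corollary, $I=2J$ and $\Lambda$ is the whole space, so the limit is $\chi^2_{s_0}$. ∎
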